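# The Deterministic Minimax Rate of Locally Normalized Convex Federated Optimization under Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-level normalization, each of $m$ clients takes $K$ normalized gradient steps, and the server normalizes their average displacement. The known convex guarantee has an error floor and involves the radius of the unknown trajectory. We determine how far it can be improved when the clients are convex and $L$-smooth, share a minimizer within distance $R$, use exact gradients, and all participate. With gradient heterogeneity $\sigma$ and suitable constant stepsizes, the best of $T$ iterates has error

$$O\left(\frac{LR^2}{T}+\min\left\{\frac{\sigma R}{\sqrt{KT}},\ \frac{LR^2}{\sqrt{KT}},\ \frac{mLR^2}{KT}\right\}\right).$$

We prove a matching lower bound for every deterministic server that observes only the average displacement, provided $m\ge4$, $\sigma\ge LR/\sqrt T$, and the dimension is at least $10KT$. Under these conditions, no momentum, adaptivity, or stepsize schedule improves the rate. The last iterate behaves differently: for $K\ge2$ and fixed stepsizes, its worst-case error and the trajectory radius both grow linearly in $T$.

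## 1 Introduction

Normalized steps stabilize training when gradient magnitudes are unreliable. The paper *Two-Level Normalization for Federated Optimization under Generalized Smoothness* (Anonymous, 2027) uses them at both the clients and the server. For a convex objective and exact gradients, its Theorem 3.3 gives

$$f(x_T)-f^*\le\Big(1-\frac{\eta_{glob}}{2R_T}\Big)^T\big(f(x_0)-f^*\big)+4R_T\delta+R_T\lambda. \tag{1}$$

Here $\delta$ measures the dispersion of gradient norms within a round, $\lambda$ limits the stepsizes, and $R_T$ bounds the distance from the trajectory to a minimizer. The bound has a floor, shows no gain from local steps, and depends on a radius that is unknown before the run.

Some floor is unavoidable when clients disagree about the solution. Rescaling one client then moves the minimizer of the average but changes no normalized gradient; see Safaryan & Richtárik (2021) for the analogous argument about signs. This obstruction disappears under *interpolation*, where one model minimizes every client's loss. That leaves a question about speed: *if clients agree on a solution but take only normalized steps, how quickly can any server find it?*

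The difficulty is that a client with negligible loss moves as far as a client with large loss. We show that low-loss clients can cancel the information that the others provide about the minimizer. A smooth, noise-free problem then behaves, from the server's side, like a nonsmooth one.

Our contributions concern convex smooth clients with a common minimizer and exact gradients.

- **A rate without a floor.** Under full participation, the best iterate of two-level normalization attains the rate in the abstract (Theorem 3.1). The stepsizes depend only on $R$, $K$, and $T$.
- **A lower bound for all deterministic servers.** For $m\ge4$, $\sigma\ge LR/\sqrt T$, and dimension at least $10KT$, no deterministic rule based on the average displacements does better (Theorem 3.2). This holds for every $K$, even with adaptively chosen local stepsizes.
- **Necessity of the trajectory radius.** For $K\ge2$ and long horizons, the term $R_T\delta$ in (1) is attained with $R_T\asymp\eta_{glob}T$ (Theorem 4.3).
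- **Extensions.** We extend the upper bound to $(L_0,L_1)$-smoothness and give an output rule that needs no function values. For even $K$, we show that the upper bound fails under client sampling.

## 2 Problem Setup and Algorithms

We minimize $f=\frac1m\sum_{i=1}^mF_i$ over $\mathbb R^d$.

### 2.1 Assumptions on the Objective

**Assumption 2.1 (Convexity and interpolation).** Each $F_i$ is convex. Some $x^*$ with $\|x_0-x^*\|\le R$ minimizes all of them. We subtract constants so that $F_i(x^*)=0$.

**Assumption 2.2 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2.3 (Heterogeneity).** For all $i$ and $x$, $\|\nabla F_i(x)-\nabla f(x)\|\le\sigma$.

These conditions imply the objective and heterogeneity assumptions of Anonymous (2027), with $L_0=L$, $L_1=0$, and $\sigma_{glob}=\sigma$. In Section 3 we also allow $\sigma=\infty$.

### 2.2 Locally Normalized Methods

Write $\operatorname{dir}(v)=v/\|v\|$, with $\operatorname{dir}(0)=0$. In round $t$, every client receives a model $x_t$ and a local stepsize $\gamma_t>0$. It computes

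$$y^i_0=x_t,\qquad y^i_{k+1}=y^i_k-\gamma_t\operatorname{dir}\big(\nabla F_i(y^i_k)\big),\quad 0\le k<K.$$

The server observes the average displacement $\Delta_t=\frac1m\sum_i(y^i_K-x_t)$.

A *deterministic server* chooses $(x_{t+1},\gamma_{t+1})$ as an arbitrary function of $\Delta_0,\dots,\Delta_t$ and the parameters $x_0,L,R,\sigma,m,K,T$. It also chooses $\gamma_0$. Its models need not be bounded or lie in the span of past messages. The model covers server momentum and the adaptive server rules of Reddi et al. (2021).

*Two-level normalization* is the server

$$\gamma_t=\gamma,\qquad x_{t+1}=x_t+\eta\operatorname{dir}(\Delta_t). \tag{2}$$

### 2.3 Notation

We write $\eta=\eta_{glob}$, $\gamma=\eta_{loc}$, and $R_T=\max_{t<T}\|x_t-x^*\|$. The dispersion $\delta$ is the mean absolute deviation of a round's $mK$ gradient norms from their harmonic mean, maximized over rounds. The harmonic mean is zero if one of the norms vanishes. Norms are Euclidean, and $c_0$ denotes a positive absolute constant. Set

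$$\mathcal Q=\min\left\{\frac{\sigma R}{\sqrt{KT}},\ \frac{LR^2}{\sqrt{KT}},\ \frac{mLR^2}{KT}\right\},\qquad \mathcal E=\frac{LR^2}{T}+\mathcal Q.$$

## 3 Main Results

### 3.1 Upper Bound

**Theorem 3.1.** *Under Assumptions 2.1–2.3, run (2) with full participation and*

$$\eta=R/\sqrt T,\qquad \gamma=R/\sqrt{KT}. \tag{3}$$

*Then $\min_{t<T}f(x_t)\le20\,\mathcal E$.*

The proof is in Appendix A. Neither $\delta$ nor $R_T$ appears in the bound. The largest stepsizes allowed in (1) satisfy $K\gamma\le\eta/4$. The choice (3) has $K\gamma=\sqrt K\eta$, so local paths may be much longer than the server step.

### 3.2 Lower Bound

**Theorem 3.2.** *Let $m\ge4$, $K,T\ge1$, $d\ge10KT$, and $L,R,\sigma>0$. For every deterministic server, there are clients satisfying Assumptions 2.1–2.3 for which*

$$\min_{t\le T}f(x_t)\ge c_0\left(\min\left\{\frac{LR^2}{T},\frac{\sigma R}{\sqrt T}\right\}+\mathcal Q\right).$$

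The proof is in Appendix B. Since $x_T$ is arbitrary, the theorem covers every deterministic output rule.

The construction uses two groups of clients. *Heavy* clients carry the loss and move toward $x^*$. *Light* clients have arbitrarily small loss and cancel the part of this motion that the server has not yet seen. Light clients come in mirror-image pairs and spend part of each step in directions that vanish from the average. This lets us choose the visible length of every step, even though each actual step is normalized.

**Corollary 3.3 (Minimax rate).** *Suppose $m\ge4$, $d\ge10KT$, and $\sigma\ge LR/\sqrt T$. Under Assumptions 2.1–2.3, the minimax best-iterate error over deterministic servers is $\Theta(\mathcal E)$, and two-level normalization attains it.*

Three consequences hold under these conditions.

1. **Normalization prevents acceleration.** With one averaged raw gradient per round, Nesterov's (1983) method has error $O(LR^2/T^2)$. With one averaged normalized gradient, $m\ge\sqrt T$, and $\sigma\ge LR$, the optimal error is $\Theta(LR^2/\sqrt T)$.
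2. **Local steps help up to an exact scale.** For $\sigma\le LR$, the rate improves until $K\asymp\min\{m,\ T\sigma^2/(LR)^2\}$. It then stays at $LR^2/T$, however large $K$ becomes.
3. **The error $R\delta$ is unavoidable over a long horizon.** For $\sigma\le LR$ and $m\ge150\sqrt{KT}$, one of our instances has $\delta=O(\sigma/\sqrt{KT})$ and error at least $R\delta/512$ at every iterate (Appendix B.6).

For $\sigma<LR/\sqrt T$, the two bounds need not match.

## 4 Extensions

### 4.1 Generalized Smoothness and Output Selection

A function $F$ is $(L_0,L_1)$-smooth if $\|\nabla F(y)-\nabla F(x)\|\le(L_0+L_1\|\nabla F(x)\|)\|y-x\|$ whenever $\|y-x\|\le1/L_1$.

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.3 hold, and $f$ and all $F_i$ are $(L_0,L_1)$-smooth. If $T\ge(20L_1R)^2$, then (2)–(3) with full participation gives*

$$\min_{t<T}f(x_t)\le\frac{36(L_0+L_1\sigma)R^2}{T}+\frac{4\sigma R}{\sqrt{KT}}.$$

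We do not claim that the dependence on $L_1$ is optimal. The next result selects a good iterate from the server's observations alone.

**Proposition 4.2.** *In Theorem 3.1, suppose $\sigma\le LR$. If some $\Delta_t$ vanishes, output that $x_t$. Otherwise output $x_t$, $t<T$, with probability proportional to $1/\|\Delta_t\|$. With probability at least $1/2$, the error is at most $56\,\mathcal E$.*

Both results are proved in Appendix A.

### 4.2 The Last Iterate and the Trajectory Radius

Suppose Assumption 2.1 holds. If $K=1$, convexity gives $\langle\Delta_t,x_t-x^*\rangle\le0$, so (2) satisfies $R_T^2\le R^2+T\eta^2$. For any $K$, plain averaging $x_{t+1}=x_t+\Delta_t$ satisfies $R_T^2\le R^2+KT\gamma^2$, by (4) below. Combining server normalization with a second local step destroys this square-root growth.

**Theorem 4.3.** *Let $K\ge2$, $T\ge15$, and $L,R,\sigma,\eta,\gamma\in(0,\infty)$, with $\eta T\ge40\max\{R,K\gamma\}$. There are six clients in $\mathbb R^3$ satisfying Assumptions 2.1–2.3, with $f(x_0)$ arbitrarily small, on which (2) has $\delta\le\sigma$ and*

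$$R_T\ge\tfrac34\eta T,\qquad f(x_T)\ge c_0\min\{\sigma\eta T,\ L\eta^2T^2\}.$$

*No vector normalized during the run is zero.*

The proof is in Appendix C.1. Since $R_T\le R+\eta T$, the error is $\Omega(R_T\delta)$ once $\eta T\ge\sigma/L$. Hence $R_T$ cannot be replaced by the initial distance in (1), even under interpolation and for arbitrarily small stepsizes.

### 4.3 Partial Participation

Server normalization also amplifies rounds in which only low-loss clients are sampled.

**Proposition 4.4.** *Let $K$ be even and $m=4n$. Run (2) with $\Delta_t$ averaged over a fresh uniform sample of $n$ clients in each round. For all $L,R,\sigma,\eta,\gamma\in(0,\infty)$ and every $T$, there are clients in $\mathbb R^2$ satisfying Assumptions 2.1–2.3 such that*

$$\mathbb E f(x_t)\ge\frac{c_0}{n}\min\{\sigma(R+\eta t),\ L(R+\eta t)^2\}\qquad\text{for all }t\le T.$$

The proof is in Appendix C.2.

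## 5 Comparison with Prior Works

**Two-level normalization.** Besides (1), Anonymous (2027, Appendix F) proves a hitting-time bound in terms of $R$. It requires dispersion $O(\varepsilon/R)$ to reach accuracy $\varepsilon$. Our upper bound also uses monotonicity of the distance before a hitting time, but replaces small dispersion by client convexity and interpolation. Theorem 4.3 shows that the exclusion of last iterates in that paper's Remark F.9 also reflects a real obstruction in our setting.

**Normalized gradient methods.** Measuring progress by $\langle\operatorname{dir}(\nabla F(x)),x-x^*\rangle$ is classical (Nesterov, 2004, Section 3.2). Inverse-norm output weights come from Levy (2017). Arora et al. (2022) study the slow drift left by pairs of oscillating normalized steps. Theorem 4.3 uses server normalization to amplify a drift of this kind.

**Federated interpolation and lower bounds.** FedExP (Jhunjhunwala et al., 2023) uses server extrapolation under interpolation, with unnormalized local steps. Woodworth et al. (2021) prove minimax bounds for intermittent communication with stochastic gradients, and Novoselov et al. (2026) study such bounds under interpolation. Theorem 3.2 has no oracle noise: information is lost through normalization and averaging alone. Boudou et al. (2026) show that non-affine aggregation can destroy monotonicity and obstruct last-iterate convergence. We know of no earlier matching rate over all deterministic servers for locally normalized clients.

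**Proof techniques.** Revealing orthogonal vectors adaptively is the resisting-oracle method of Nemirovski & Yudin (1983). Lemma B.1 is a smooth form of Afriat's (1967) theorem on revealed preference; see also Chiappori & Rochet (1987). The new ingredient is the exact cancellation between heavy and light clients, realized by normalized local trajectories.

## 6 Conclusion

For convex smooth clients with a common minimizer, exact gradients, and full participation, the best iterate of two-level normalization has no error floor. Under the conditions of Corollary 3.3, its rate is optimal among deterministic servers. The same method can have a poor last iterate and can fail under client sampling. Our lower bound does not cover randomized servers, low dimensions, or servers that inspect individual client messages.

## References

- S. N. Afriat. The construction of utility functions from expenditure data. *International Economic Review*, 1967.
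- Anonymous. Two-level normalization for federated optimization under generalized smoothness. Submission to ICLR, 2027.
- S. Arora, Z. Li, and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. *ICML*, 2022.
- T. Boudou, B. Le Bars, N. Gupta, and A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.
- P.-A. Chiappori and J.-C. Rochet. Revealed preferences and differentiable demand. *Econometrica*, 1987.
- D. Jhunjhunwala, S. Wang, and G. Joshi. FedExP: Speeding up federated averaging via extrapolation. *ICLR*, 2023.
- K. Y. Levy. Online to offline conversions, universality and adaptive minibatch sizes. *NeurIPS*, 2017.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 1983.
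- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.
- S. Reddi et al. Adaptive federated optimization. *ICLR*, 2021.
- M. Safaryan and P. Richtárik. Stochastic sign descent methods: New algorithms and better theory. *ICML*, 2021.
- B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

## Appendix A: Proofs of the Upper Bounds

### A.1 Progress in One Round

For round $t$, define

$$r^i_k=\langle\operatorname{dir}(\nabla F_i(y^i_k)),y^i_k-x^*\rangle\ge0,\qquad S^i=\gamma\sum_{k<K}r^i_k,\qquad S_t=\frac1m\sum_iS^i.$$

Expanding each local step gives $\|y_K^i-x^*\|^2\le\|x_t-x^*\|^2-2S^i+K\gamma^2$. By Jensen's inequality,

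$$2\langle\Delta_t,x_t-x^*\rangle+\|\Delta_t\|^2\le K\gamma^2-2S_t. \tag{4}$$

Under (3), $K\gamma^2=\eta^2$. If $\Delta_t=0$, then (4) gives $S_t\le\eta^2/2$. Otherwise let $w_t=\eta/\|\Delta_t\|$, and note that $w_t\|\Delta_t\|^2=\eta^2/w_t\ge\eta^2(2-w_t)$. Expanding the server step and using (4) yields

$$\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-\eta^2-2w_t(S_t-\eta^2). \tag{5}$$

While $S_t>\eta^2$, the squared distance falls by more than $\eta^2=R^2/T$ per round. Hence there is a first $\tau<T$ with $S_\tau\le\eta^2$, and $\|x_\tau-x^*\|\le R$.

### A.2 From Progress to Loss

We use the standard inequality

$$\|\nabla F(x)\|^2\le2\big(L_0+L_1\|\nabla F(x)\|\big)F(x) \tag{6}$$

for an $(L_0,L_1)$-smooth function with minimum zero (Anonymous, 2027, Lemma F.3). It implies $\|\nabla F\|\le\sqrt{2L_0F}+2L_1F$.

**Lemma A.1.** *If $F_i$ is $(L_0,L_1)$-smooth and Assumption 2.1 holds, then*

$$F_i(x_t)\le6L_0S^i+\|\nabla F_i(x_t)\|\,S^i\Big(8L_1+\frac2{K\gamma}\Big).$$

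*Proof.* Drop the client index. Put $g=\|\nabla F(x_t)\|$ and $\Lambda=L_0+L_1g$. We may assume $F(x_t)>0$, so that $S>0$. Let $h=\min\{K\gamma,1/L_1,\sqrt{2S}\}$.

For $s\in[0,h)$ and $k=\lfloor s/\gamma\rfloor$, we have $\|y_k-x_t\|\le s$. Convexity and smoothness give

$$F(x_t)\le F(y_k)+gs\le\|\nabla F(y_k)\|r_k+gs\le(g+\Lambda h)r_k+gs.$$

Averaging over $s$,

$$F(x_t)\le\Lambda S+g\Big(\frac Sh+\frac h2\Big)\le\Lambda S+gS\Big(L_1+\frac1{K\gamma}\Big)+g\sqrt{2S}.$$

By (6), $g\sqrt{2S}\le2\sqrt{\Lambda SF(x_t)}\le F(x_t)/2+2\Lambda S$. Rearranging proves the lemma. ∎

### A.3 Completing the Proofs

Write $G=\max_i\|\nabla F_i\|$. In each proof, $f$ and $G$ are evaluated at the selected iterate.

*Proof of Theorem 3.1.* At $x_\tau$, Lemma A.1 gives $f\le6L\eta^2+2\gamma G$. We have three bounds on $G$:

$$G\le LR,\qquad G\le\sigma+\sqrt{2Lf},\qquad G\le\sqrt{2Lmf}.$$

Using $2\gamma\sqrt{2Af}\le f/2+4A\gamma^2$ with $A=L$ and $A=mL$, they yield, respectively,

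$$f\le6L\eta^2+2\gamma LR,\qquad f\le20L\eta^2+4\gamma\sigma,\qquad f\le12L\eta^2+8mL\gamma^2.$$

Substituting (3) finishes the proof. ∎

*Proof of Theorem 4.1.* Let $b=8L_1\eta^2+2\gamma$. Since $L_1\eta\le1/20$, we have $b\le2.4\eta$ and $2L_1b\le1/4$. At $x_\tau$,

$$f\le6L_0\eta^2+b\big(\sigma+\sqrt{2L_0f}+2L_1f\big)\le6L_0\eta^2+b\sigma+2L_0b^2+f/2.$$

Thus $f\le36L_0\eta^2+16L_1\sigma\eta^2+4\gamma\sigma$. ∎

*Proof of Proposition 4.2.* If no $\Delta_t$ vanishes, summing (5) gives $\sum_tw_tS_t\le\eta^2\sum_tw_t$. By Markov's inequality, the selected round has $S_t\le2\eta^2$ with probability at least $1/2$. A round with $\Delta_t=0$ satisfies this bound as well.

For such a round, $f\le12L\eta^2+4\gamma G$. The last two bounds on $G$ give $f\le56L\eta^2+8\gamma\sigma$ and $f\le24L\eta^2+32mL\gamma^2$. These suffice because $\sigma\le LR$. ∎

## Appendix B: Proof of Theorem 3.2

### B.1 Two Tools

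Define the Huber function

$$H(r)=\int_0^r\min\{Ls,\sigma/2\}\,ds\ \ge\ \tfrac12\min\{Lr^2,\sigma r/2\},\qquad r\ge0.$$

For a nonempty closed convex set $C$, the function $H(\operatorname{dist}(\cdot,C))$ is a Moreau envelope of $\frac\sigma2\operatorname{dist}(\cdot,C)$. It is convex, $L$-smooth, and $\sigma/2$-Lipschitz.

We also smooth finite maxima of affine functions by taking Moreau envelopes. This preserves the minimizers and the minimum value. On a compact set where the active piece is unique at each point, it also preserves the gradient once the envelope parameter is small enough. Multiplying by a small positive constant then makes the smoothness and Lipschitz constants arbitrarily small, without changing any gradient direction.

**Lemma B.1 (Prescribing directions).** *Let $z_0,\dots,z_J$ be points and $u_1,\dots,u_J$ unit vectors with $\langle u_j,z_i-z_j\rangle<0$ whenever $i<j$. There is a convex $P\ge0$, with arbitrarily small smoothness and Lipschitz constants, such that $P(z_0)=0$ and $\operatorname{dir}(\nabla P(z_j))=u_j$ for all $j\ge1$.*

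*Proof.* Let $A_j(z)=\langle u_j,z-z_j\rangle+\rho$, where $\rho>0$ is so small that $A_j(z_i)<0$ for all $i<j$. Choose weights $\omega_j>0$ successively so that $\omega_j\rho>\omega_iA_i(z_j)$ for $1\le i<j$. The function $\max\{0,\omega_1A_1,\dots,\omega_JA_J\}$ vanishes at $z_0$, and its only active piece at $z_j$ is $\omega_jA_j$. Smooth and rescale it. ∎

### B.2 Parameters and Heavy Clients

After translating and rescaling, assume $x_0=0$ and $R=1$. We may also assume $\sigma\le L$, since replacing a larger $\sigma$ by $L$ does not change the claimed bound.

We use $m_1$ pairs of heavy clients and $m_2=\lfloor m/4\rfloor\ge m/8$ pairs of light clients. Any remaining clients have $F_i\equiv0$. With $\epsilon=1/(50\sqrt N)$, consider two choices:

- **(I)** $N=2KT$ and $m_1=\lceil2m_2\epsilon\rceil$.
- **(II)** $N=6T$ and $m_1=m_2$.

In both cases, $m_1\le m_2$ and $\theta:=\epsilon m_2/m_1\le1/2$. The common minimizer will be

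$$x^*=-\frac1{\sqrt N}\sum_{j=1}^Ne_j$$

for orthonormal vectors $e_j$ chosen below.

At the end of the construction, we choose a unit vector $b_*$ orthogonal to all $e_j$ and all server models. A heavy pair has losses $H(\operatorname{dist}(\cdot,C^\pm))$, where

$$C^\pm=\big\{x^*+w+\zeta b_*:\ w\perp b_*,\ \theta\|w\|\pm\sqrt{1-\theta^2}\,\zeta\le0\big\}.$$

Fix a server model $x\ne x^*$, and put $D=\|x-x^*\|$ and $a^\pm=\theta\operatorname{dir}(x-x^*)\pm\sqrt{1-\theta^2}\,b_*$. The cone $C^\pm$ lies in the half-space $\langle a^\pm,z-x^*\rangle\le0$, whose distance from $x$ is $\theta D$. Moreover, $x-ra^\pm\in C^\pm$ for all $r\ge\theta D$, because then

$$\theta|D-r\theta|-r(1-\theta^2)\le0.$$

A heavy client therefore has loss $H(\theta D)$ at $x$. With local stepsize $\gamma$, it takes

$$k_*=\min\{K,\lceil\theta D/\gamma\rceil\}$$

steps along $-a^\pm$ and makes no further move. Writing $\mu=\epsilon\gamma/D$, the total heavy contribution to the average displacement is

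$$\frac{2m_2}{m}\,k_*\mu\,(x^*-x). \tag{7}$$

### B.3 The Resisting Oracle

Let $M(y)=\frac1N\sum_j\langle e_j,y-x^*\rangle$, and define

$$G_j(y)=\langle e_j,y-x^*\rangle-\frac{M(y)}2+\frac{\sqrt{1+\|y-x^*\|^2}-1}{8\sqrt N}.$$

Each $G_j$ is strictly convex and vanishes at $x^*$. Its gradient is

$$\nabla G_j(y)=e_j+\frac{x^*}{2\sqrt N}+\frac{y-x^*}{8\sqrt N\sqrt{1+\|y-x^*\|^2}},$$

which has norm at most $2$. Let $j(y)$ be the least index with $G_j(y)>0$.

We maintain a subspace $V$ spanned by the server models so far and the *revealed* vectors $e_1,\dots,e_q$. All later $e_j$ will be orthogonal to the current $V$. Section B.4 shows that $q\le N/2$ throughout.

Consider a point $y=v-cx^*$ with $v\in V$ and $c\ge0$. For every $j>q$,

$$\langle e_j,y-x^*\rangle=U:=(1+c)/\sqrt N.$$

The values $\|y-x^*\|$ and $G_j(y)$ are therefore determined by $v$, $c$, and the revealed vectors. We need three further facts.

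**(a)** We have $\|y-x^*\|\ge(1+c)/2$, since at least $N/2$ coordinates equal $U$.

**(b)** If $G_j(y)\le0$ for all $j\le q$, then $G_{q+1}(y)\ge1/(2\sqrt N)$. Indeed, the revealed coordinates of $y-x^*$ are then at most $M(y)/2$. If $M(y)>U$, every coordinate would lie below the mean $M(y)$, which is impossible. Hence $G_{q+1}(y)\ge U-M(y)/2\ge U/2$. In particular, $j(y)\le q+1$ always.

**(c)** If $e_j\in V$, then $\nabla G_j(y)\in V+\chi(y)x^*$, where, by (a),

$$\chi(y)=\frac1{2\sqrt N}-\frac{1+c}{8\sqrt N\sqrt{1+\|y-x^*\|^2}}\ge\frac1{4\sqrt N}.$$

**Answering a query.** When the server sends $(x,\gamma)$, add $x$ to $V$. If this pair was sent before, repeat the earlier answer. Otherwise compute $D\ge1/2$, $k_*$, and $\mu$ as in B.2. Split $k_*\mu$ into $K$ parts $\beta_0,\dots,\beta_{K-1}$ as follows.

- If $K=1$, set $\beta_0=\mu$.
- If $K=2$, set $\beta_0=\mu/2$ and $\beta_1=(k_*-\frac12)\mu$.
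- If $K\ge3$, let $B=\min\{\epsilon\theta,(k_*-\frac34)\mu\}$. Set $\beta_0=\mu/2$, $\beta_1=(k_*-\frac12)\mu-B$, and $\beta_k=B/(K-2)$ for $k\ge2$.

Since $(k_*-1)\mu<\epsilon\theta$, the last case has $\beta_1\in[\mu/4,\mu/2]$. In all cases,

$$0<\beta_k\le3\mu,\qquad\sum_k\beta_k=k_*\mu,\qquad\sum_{k\ge2}\beta_k\le\epsilon\theta.$$

Start from $y_0=x$. At step $k$, if $j(y_k)=q+1$, reveal a unit vector $e_{q+1}\perp V$ and add it to $V$. Then set

$$y_{k+1}=y_k-\gamma s_k,\qquad s_k=\frac{\beta_k}{\gamma\chi(y_k)}\nabla G_{j(y_k)}(y_k).$$

By (c), this step preserves the form $v-cx^*$ and increases $c$ by exactly $\beta_k$. Its length satisfies

$$\gamma\|s_k\|\le8\sqrt N\beta_k\le48\sqrt N\epsilon\gamma<\gamma. \tag{8}$$

The vector $s_0$ depends on $x$ but not on $\gamma$. Return the answer

$$\Delta=\frac{2m_2}{m}\big[y_K-x+k_*\mu(x^*-x)\big]. \tag{9}$$

Because $y_K\in V-k_*\mu x^*$, the multiples of $x^*$ cancel. Thus (9) lies in $V$ and can be computed without choosing the unrevealed vectors.

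After $T$ rounds, add $x_T$ to $V$ and choose the remaining $e_j$ orthogonal to $V$.

### B.4 Counting Revealed Vectors

Each step reveals at most one vector. In case (I), this gives $q\le KT=N/2$.

In case (II), $\theta=\epsilon$. Between two successive reveals in one round, (b) shows that some $G_j$ falls from at least $1/(2\sqrt N)$ to at most zero. This requires a path of length at least $1/(4\sqrt N)$. By (8), the entire path from $y_2$ onward has length at most $8\sqrt N\epsilon^2<1/(4\sqrt N)$. Hence at most one reveal occurs at steps $k\ge2$, and at most three occur per round. Inductively, $q\le3T=N/2$.

### B.5 Realizing the Light Clients

It remains to construct a pair of clients whose mean displacement is $y_K-x$ in every round. Discard repeated rounds and restore the round index $t$.

Choose orthonormal vectors $b_{t,k}$, $0\le k<K$, orthogonal to $b_*$, all $e_j$, and all server models. The one exception is that rounds with the same starting model share their vector $b_{t,0}$. The whole construction uses at most $(T+1)+N+1+KT\le10KT$ dimensions.

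For a parameter $\nu\ge0$, set $\xi_{t,0}=0$ and

$$\pi_{t,k}=\sqrt{1-\|s_{t,k}\|^2}\,\operatorname{dir}(b_{t,k}+\nu\xi_{t,k}),\qquad \xi_{t,k+1}=\xi_{t,k}-\gamma_t\pi_{t,k}.$$

Put $z_{t,k}=y_{t,k}+\xi_{t,k}$ and $u_{t,k}=s_{t,k}+\pi_{t,k}$. By (8), $\pi_{t,k}\ne0$ and $u_{t,k}$ is a unit vector. Also $z_{t,k+1}=z_{t,k}-\gamma_tu_{t,k}$. Rounds with the same starting model have the same $(z_{t,0},u_{t,0})$, which we list only once.

Order the points $z_{t,k}$, $k<K$, lexicographically by

$$\big(-j(y),\ G_{j(y)}(y),\ \|\xi\|\big),$$

breaking ties arbitrarily, and place $x^*$ first. We verify the hypothesis of Lemma B.1. Let $z'=y'+\xi'$ precede $z=y+\xi$, and let $u,s,b$ be the vectors attached to $z$. The definitions of $j(\cdot)$ and of the order give $G_{j(y)}(y')\le G_{j(y)}(y)$.

*Case 1: $y'\ne y$.* This includes $z'=x^*$. Strict convexity gives $\langle s,y'-y\rangle<0$. At $\nu=0$, we have $\langle b,\xi'\rangle\le0$ and $\langle b,\xi\rangle=0$, so $\langle u,z'-z\rangle<0$. There are finitely many pairs, and the points $y$ do not depend on $\nu$. All these inequalities therefore persist for some $\nu>0$, which we now fix.

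*Case 2: $y'=y$.* The coefficient $c$ increases strictly within a round, and $x^*\notin V$. Hence the two points come from different rounds.

We claim $\xi'\ne\xi$. For $k\ge2$, $\xi_{t,k}$ has a nonzero coordinate along $b_{t,k-1}$, which no other round uses. For $k=1$, it is nonzero, and its direction and length determine $x_t$ and $\gamma_t$. Coinciding starting points were listed only once. This proves the claim.

The order gives $\|\xi'\|\le\|\xi\|$, so $\xi\ne0$ and $z$ is not a starting point. Thus $b$ is orthogonal to both $\xi$ and $\xi'$. It follows that $\langle u,z'-z\rangle$ is a positive multiple of $\nu\langle\xi,\xi'-\xi\rangle$, which is negative.

Lemma B.1 now provides a loss $P$, minimized at $x^*$, whose normalized local trajectories are exactly the $z_{t,k}$. Its partner is $P$ composed with the reflection that negates the span of the $b_{t,k}$ and fixes its orthogonal complement. This reflection fixes $x^*$ and every server model. The pair's mean displacement is therefore $y_{t,K}-x_t$.

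Together with (7), the true average displacement equals (9) in every round. The server is deterministic, so its run on these fixed clients is the run constructed above.

### B.6 The Remaining Loss

All clients are convex, $L$-smooth, $\sigma/2$-Lipschitz, and minimized at $x^*$. Hence Assumptions 2.1–2.3 hold. By (a), every $t\le T$ satisfies

$$f(x_t)\ge\frac{2m_1}{m}H(\theta/2)\ge\frac{\epsilon}{32}\min\{L\theta,\sigma\}.$$

In case (I), $\theta\ge\min\{m_2\epsilon,1/4\}$, so the right side is $\Omega(\mathcal Q)$. In case (II), $\theta=\epsilon$, so it is $\Omega(\min\{L/T,\sigma/\sqrt T\})$. Taking the worse instance proves Theorem 3.2. ∎

For the statement about $\delta$ in Section 3.2, take case (I) with $m\ge150\sqrt{KT}$. Then $\theta\ge1/4$, and the heavy clients form a fraction at most $2\epsilon$ of all clients. After scaling down the light clients, the mean gradient norm in each round is at most $2\epsilon\sigma$. The harmonic mean is no larger, so $\delta\le4\epsilon\sigma$. Consequently $f(x_t)\ge\epsilon\sigma/128\ge\delta/512$.

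## Appendix C: Proofs of the Instability Results

In this appendix, $\epsilon>0$ is a new small parameter. The notation $O(\cdot)$ refers to $\epsilon\to0$ with all other parameters fixed.

### C.1 Proof of Theorem 4.3

Write points as $z=(w,\zeta)\in\mathbb R^2\times\mathbb R$. Take $x^*=0$ and $x_0=(R,0,0)$. Let

$$T_1=T-\lfloor T/4\rfloor,\qquad\kappa=\frac{R}{\eta(T_1-1/2)}\le\frac1{20},\qquad p=(1,-\kappa).$$

Since $K\ge2$, we can define $p'$ by $\lceil K/2\rceil p+\lfloor K/2\rfloor p'=(0,-1)$. Consider the unit vectors

$$a=\big(\epsilon p,\sqrt{1-\epsilon^2\|p\|^2}\big),\qquad a'=\big(\epsilon p',-\sqrt{1-\epsilon^2\|p'\|^2}\big),$$

and the function

$$P_0(z)=\max\big\{0,\ \langle a,z\rangle,\ \langle a',z\rangle-\gamma/2,\ \epsilon^2(w_1+w_2)\big\}.$$

Let $P^+$ be a smoothed and scaled-down version of $P_0$, as in B.1, and let $P^-(w,\zeta)=P^+(w,-\zeta)$. The four light clients are two copies each of $P^+$ and $P^-$. The two heavy clients are $P^\pm+\frac12H((-w_1)_+)$.

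All six are convex, $L$-smooth, $\sigma/2$-Lipschitz, and minimized at zero. In particular, $\delta\le\sigma$. By symmetry, the server stays in the plane $\zeta=0$. Scaling down $P^\pm$ makes $f(x_0)$ arbitrarily small.

**Moving away from the minimizer.** Suppose $x_t=(w,0)$ with $w=(R,\eta t)$ and $t<T_1$, so that $\langle p,w\rangle>0$. Consider the points

$$x_t-\gamma\big(\lceil k/2\rceil a+\lfloor k/2\rfloor a'\big),\qquad0\le k<K.$$

We have $1+\langle a,a'\rangle=O(\epsilon^2)$. For even $k$, the three nonconstant pieces of $P_0$ therefore equal

$$\epsilon\langle p,w\rangle+O(\epsilon^2),\qquad-\gamma/2+O(\epsilon),\qquad O(\epsilon^2).$$

For odd $k$, they equal $-\gamma+O(\epsilon)$, $\gamma/2+O(\epsilon)$, and $O(\epsilon^2)$. For small $\epsilon$, the local directions thus alternate between $a$ and $a'$. The Huber term vanishes near these points, since their first coordinate is $R+O(\epsilon)$.

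By the choice of $p'$, we get $\Delta_t=(0,\gamma\epsilon,0)$. Induction gives $x_{T_1}=(R,\eta T_1,0)$, so $R_T\ge\frac34\eta T$.

**Increasing the loss.** Let $\alpha=R-\kappa\eta T_1<0$, and define the compact set

$$\Omega=\{(w,0):\ \langle p,w\rangle\le\alpha,\ w_1+w_2\ge\eta T/4,\ \|w\|\le2\eta T\}.$$

For small $\epsilon$, only the last piece of $P_0$ is active on $\Omega$. Choose the smoothing to preserve gradients there and at the finitely many points above.

In the remaining rounds, every server or local point has $\|w\|\le2\eta T$ and

$$w_1+w_2\ge\tfrac34\eta T-\sqrt2\big(\tfrac14\eta T+K\gamma\big)\ge\tfrac14\eta T.$$

No such point minimizes a client loss, so no gradient vanishes.

Suppose $x_t\in\Omega$, as holds for $t=T_1$. Each light client moves by $-K\gamma(1,1,0)/\sqrt2$ and stays in $\Omega$. The two heavy displacements have total norm at most $2K\gamma$. Hence $\Delta_t$ is nonzero and within $30^\circ$ of $-(1,1,0)$.

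The server step lowers $w_1$ by at least $\eta\cos75^\circ>\eta/4$. Since $\kappa<1/4$, it also lowers $\langle p,w\rangle$, so $x_{t+1}\in\Omega$. Finally, $\lfloor T/4\rfloor\ge T/5$ for $T\ge15$. The last iterate therefore has $w_1\le R-\eta T/20\le-\eta T/40$, and

$$f(x_T)\ge\tfrac16H(\eta T/40).\qquad∎$$

### C.2 Proof of Proposition 4.4

Write $z=(w,\zeta)\in\mathbb R^2$. Set $a=(0,1)$ and $a'=(-\sin2\epsilon,-\cos2\epsilon)$. Client 1 has loss $H(w_+)$, and every other client has loss

$$\tfrac12H(\langle a,z\rangle_+)+\tfrac12H(\langle a',z\rangle_+).$$

Start at $(R/2,\zeta_0)$, where $\zeta_0=\min\{R,\gamma\}/2$. Assumptions 2.1–2.3 hold with $x^*=0$, and all points visited in $T$ rounds are bounded independently of $\epsilon$.

From a point with $\zeta=\zeta_0+O(\epsilon)$, each client other than client 1 alternates between the directions $a$ and $a'$. Since $K$ is even, its displacement is

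$$K\gamma\sin\epsilon\,(\cos\epsilon,-\sin\epsilon).$$

Client 1 has displacement $(-k\gamma,0)$ for an integer $k\ge0$. For every possible sample, the server step thus changes $\zeta$ by $O(\epsilon)$. This description holds for all $T$ rounds once $\epsilon$ is small.

With probability $3/4$, client 1 is not sampled and $w$ increases by $\eta\cos\epsilon$. Otherwise $w$ decreases by at most $\eta$. Hence $\mathbb E w_t\ge R/2+\eta t/4$, and Jensen's inequality gives

$$\mathbb E f(x_t)\ge\frac1{4n}H\big(R/2+\eta t/4\big).\qquad∎$$
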